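# When Is a Rescaled Correction Optimal for Another Loss? A Classification on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching on a Lie group can approximate the geodesic of its loss metric $M$ by a one-parameter subgroup and a closed-form correction, built from the generator $\Lambda_M$ of the geodesic equation. The correction can be applied at any strength $s$. We ask when the result is optimal for another loss, that is, when $s\Lambda_M=\Lambda_N$ for some metric $N$. We answer this for every left-invariant metric on every Lie group. If one strength outside $\{-1,0,1\}$ is realised, then a whole interval is, and the geodesic equation reduces to a linear one. On compact simple groups this characterises the naturally reductive metrics. The value $-1$ is exceptional. *Apart from the linear case, the only metrics whose correction can be reversed are built from free rigid bodies over the real numbers, the complex numbers and the quaternions.* The reversing loss inverts the mass matrix. The proof turns $N$ into a parallel normal field on the orbit of $M$ and applies Olmos's rank rigidity theorem. On $\mathrm{SE}(3)$, no strength other than $1$ is realised outside one explicit family of metrics.

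## 1 Introduction

A quadratic loss on body velocities defines a left-invariant metric $M$, and the conditional path of least action is a geodesic of that metric (Chen & Lipman, 2024). Group interpolation $g_0\exp(\tau u)$ is cheaper to compute (Sherry & Smets, 2025). Anonymous (2026) shows that the two differ by $\frac{\tau(1-\tau)}2\Lambda_M(u)$ to leading order, and corrects the interpolation by this amount. Appendix C.10 of that paper derives the correction from the family

$$\dot\xi=s\,\Lambda_M(\xi),$$

which runs from group interpolation at $s=0$ to the geodesic at $s=1$. It remarks that no metric has been identified for $s\ne1$.

We ask which members of the family are geodesic equations. Could a half-strength correction be the full correction for a differently weighted loss? Could two losses demand exactly opposite corrections? Both questions concern the set

$$S(M)=\{s\in\mathbb R:\ s\Lambda_M=\Lambda_N\text{ for some left-invariant Riemannian metric }N\}.$$

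We determine this set in all cases. Table 1 gives examples.

| group and metric | $S(M)$ |
|---|---|
| $\mathrm{SO}(3)$, $J=\mathrm{diag}(1,1,\mu)$ | $\{s:1+s(\mu-1)>0\}$ |
| $\mathrm{SO}(3)$, $J_1<J_2<J_3<J_1+J_2$ | $\{-1,0,1\}$ |
| $\mathrm{SO}(3)$, $J_1<J_2$ and $J_1+J_2\le J_3$ | $\{0,1\}$ |
| $\mathrm{SE}(3)$, $\lambda\lVert\omega\rVert^2+2\kappa\,\omega\cdot v+\beta\lVert v\rVert^2$ in some body frame, $\kappa\ne0$ | $(1-\kappa^2/(\lambda\beta),\infty)$ |
| $\mathrm{SE}(3)$, every other metric | $\{1\}$ |
| two-step nilpotent group, every metric | $(0,\infty)$ |

Table 1: The strengths that some loss makes optimal.

We make three contributions. **(i)** We show that every strength outside $\{-1,0,1\}$ is decided by linear equations and a positivity condition (Theorem 1). **(ii)** We show that the strength $-1$ forces nonnegative Ricci curvature and a compact Lie algebra, and we classify the metrics that admit it (Theorems 4 and 5). **(iii)** We compute $S(M)$ on compact simple groups and on $\mathrm{SE}(3)$, and show that non-invariant metrics realise nothing more there (§5).

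## 2 Preliminaries

**Metrics and generators.** Let $G$ be a connected, finite-dimensional Lie group with algebra $\mathfrak g$. A metric is an inner product $M$ on $\mathfrak g$, and $M(x)$ abbreviates $M(x,x)$. The body velocity of a geodesic obeys $\dot\xi=\Lambda_M(\xi)$, where

$$M(\Lambda_M(x),z)=M(x,[x,z]).\tag{1}$$

The algebra acts on symmetric forms by $(z\cdot P)(x,y)=-P([z,x],y)-P(x,[z,y])$. A form is *invariant* if every $z$ annihilates it. The algebra is *compact* if it has an invariant metric, so $0\in S(M)$ exactly when $\mathfrak g$ is compact. Put

$$\mathfrak k=\{z:z\cdot M=0\},\qquad \mathfrak m=\mathfrak k^{\perp_M}.$$

The right side of equation 1 is $\frac12(z\cdot M)(x,x)$. Hence $\mathfrak m$ is the span of the values of $\Lambda_M$.

**The rescaled correction.** Let $u=\log(g_0^{-1}g_1)$, and take a base path from $g_0$ to $g_1$ that obeys $\dot\xi=\Lambda_0(\xi)$ for a fixed quadratic map $\Lambda_0$. Its correction at strength $s$ is

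$$g_{\rm base}(\tau)\exp\Big(-s\,\tfrac{\tau(1-\tau)}2\,(\Lambda_M-\Lambda_0)(u)\Big).\tag{2}$$

At $s=1$ this is the $M$-geodesic up to $O(\|u\|^3)$ (Anonymous, 2026, Proposition 7). It therefore matches the $N$-geodesic to that order, for all small $u$, exactly when $\Lambda_N-\Lambda_0=s(\Lambda_M-\Lambda_0)$. Until §5.3 the base is group interpolation, with $\Lambda_0=0$.

**The basic equation.** Write $N=M(A\,\cdot,\cdot)$, with $A$ self-adjoint and positive. Pairing $\Lambda_N(x)=s\Lambda_M(x)$ with $z$ in the metric $N$ shows that it is equivalent to

$$\boxed{\,z\cdot N=s\,(Az)\cdot M\quad\text{for all }z\in\mathfrak g.\,}\tag{3}$$

## 3 Method

We first treat all strengths other than $-1$. We then show that reversal forces compactness, and classify it.

### 3.1 When the strength can be varied

Call an invariant symmetric form $B$ a *companion* of $M$ if $B=M$ on $\mathfrak m\times\mathfrak g$. It may be degenerate or indefinite, and finding one is a linear problem. Define

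$$I(M)=\{s:\ sM+(1-s)B\text{ is positive definite for some companion }B\}.$$

This set is empty or an open interval containing $1$.

**Theorem 1 (Three values or an interval).** *For every metric on every Lie algebra,*

$$\boxed{\,I(M)\subseteq S(M)\subseteq I(M)\cup\{-1,0,1\}.\,}\tag{4}$$

*If $M$ has a companion $B$, then $\mu=(M-B)\xi$ is constant along each geodesic, and $\xi$ solves the linear equation $\dot\xi=M^{-1}\mathrm{ad}^*_\xi\mu$.*

The proof uses two lemmas, which also apply at $s=-1$.

**Lemma 2 (Brackets of eigenspaces).** *Let $s\in S(M)\setminus\{0,1\}$. Then $N$ can be chosen so that $\mathfrak k\cdot N=0$ and $A$ preserves $\mathfrak k$ and $\mathfrak m$. The eigenspaces $\mathfrak m_a$ of $A$ on $\mathfrak m$ then satisfy, for $a\ne b$,*

$$[\mathfrak k,\mathfrak m_a]\subseteq\mathfrak m_a,\qquad[\mathfrak m_a,\mathfrak m_a]\subseteq\mathfrak k+\mathfrak m_a,\qquad[\mathfrak m_a,\mathfrak m_b]\subseteq\bigoplus_{c\ne a,b}\mathfrak m_c.\tag{5}$$

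*If also $s\ne-1$, then $[\mathfrak m_a,\mathfrak m_b]=0$.*

*Proof.* The condition $N(x,[x,z])=sN(\Lambda_M(x),z)$ is linear in $N$. It is preserved by the compact group of $M$-orthogonal automorphisms, so averaging over that group gives $\mathfrak k\cdot N=0$. Equation 3 then gives $A\mathfrak k=\mathfrak k$, and hence $A\mathfrak m=\mathfrak m$.

Elements of $\mathfrak k$ act skew-symmetrically for both metrics, so they commute with $A$. This is the first inclusion. Next,

$$z\cdot(N-saM)=s\,((A-a)z)\cdot M.$$

Thus $\mathfrak k+\mathfrak m_a$ is the stabiliser of $N-saM$. A stabiliser is a subalgebra, which gives the second inclusion.

Let $x,y,z$ be eigenvectors of $A$ with eigenvalues $a,b,c$. Put $t_x=M(x,[y,z])$, and define $t_y,t_z$ cyclically. Evaluating $z\cdot(N-scM)=0$ on $(x,y)$, and permuting cyclically, gives

$$(a-sc)t_x=(b-sc)t_y,\quad(b-sa)t_y=(c-sa)t_z,\quad(c-sb)t_z=(a-sb)t_x.\tag{6}$$

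Take $x\in\mathfrak m_a$ and $y\in\mathfrak m_b$ with $a\ne b$. If $z\in\mathfrak k$, then $t_x=t_y=0$, so $(c-sa)t_z=(c-sb)t_z=0$ and $t_z=0$. If $z\in\mathfrak m_a$, then $t_y=0$, so $a(1-s)t_z=0$. The case $z\in\mathfrak m_b$ is symmetric. This proves the third inclusion.

Finally, the determinant of the system 6 is, up to sign,

$$s(s+1)(a-b)(b-c)(a-c).$$

For $s\ne-1$ and distinct $a,b,c$, it follows that $t_z=0$. □

**Lemma 3 (Commuting eigenspaces).** *In the setting of Lemma 2, if $[\mathfrak m_a,\mathfrak m_b]=0$ for all $a\ne b$, then $s\in I(M)$.*

*Proof.* By equation 5, the spaces $\mathfrak g_a=\mathfrak m_a+[\mathfrak m_a,\mathfrak m_a]$ are pairwise commuting ideals. Let $x,y\in\mathfrak m_a$ and $z\in\mathfrak g_b$ with $b\ne a$. Since $x$ annihilates $N-saM$ and commutes with $z$, we have $(N-saM)([x,y],z)=0$. Also $\mathfrak m_a$ is orthogonal to $\mathfrak g_b\subseteq\mathfrak k+\mathfrak m_b$ in both metrics. Hence $N=saM$ on $\mathfrak g_a\times\mathfrak g_b$. By symmetry $N=sbM$ there, so both forms vanish there.

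Let $\mathfrak g_0$ be the $N$-orthogonal complement of $\bigoplus_a\mathfrak g_a$. It lies in $\mathfrak k$ and is preserved by $\mathfrak k$, so it is a subalgebra. Write $x=x_0+\sum_a x_a$. Since $z_0$ acts skew-symmetrically,

$$N(x_a,[x,z])=N(x_a,[x_0+x_a,z_a])=N(x,[x,z_a]).$$

The map $Px=x+\sum_a(a^{-1}-1)x_a$ therefore satisfies $N(Px,[x,z])=N(x,[x,Pz])$. So the metric $N'=N(P\,\cdot,\cdot)$ has the same generator as $N$. By construction $N'=M$ on $\mathfrak m\times\mathfrak g$, whence

$$N'(x,[x,z])=sN'(\Lambda_M(x),z)=sM(x,[x,z]).$$

Thus $B=(N'-sM)/(1-s)$ is invariant. It is a companion, and $sM+(1-s)B=N'$ is positive definite. □

*Proof of Theorem 1.* The two lemmas give the second inclusion. For the first, let $N=sM+(1-s)B$ be positive definite. Then

$$N(x,[x,z])=sM(x,[x,z])=sM(\Lambda_M(x),z)=N(s\Lambda_M(x),z).$$

For the last statement, $M-B$ annihilates $\dot\xi\in\mathfrak m$, and $\mathrm{ad}^*_\xi(B\xi)=0$ by invariance. □

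### 3.2 What reversal forces

Call $M$ *reversible* if $-1\in S(M)$.

**Theorem 4 (Reversal forces compactness).** *If $M$ is reversible, then its Ricci curvature is nonnegative, $\mathfrak g$ is compact, and $\mathfrak m\subseteq[\mathfrak g,\mathfrak g]$.*

*Proof.* The Levi-Civita connection is $\nabla^M_xy=\frac12[x,y]-\Lambda_M(x,y)$, where $\Lambda_M(\cdot,\cdot)$ is the symmetric bilinear map of $\Lambda_M$. If $\Lambda_N=-\Lambda_M$, then $\nabla^M_yx=-\nabla^N_xy$. So $L_x:y\mapsto\nabla^M_xy$ is $M$-skew, while $R_x:y\mapsto\nabla^M_yx$ is $N$-skew. Using $\mathrm{ad}_x=L_x-R_x$,

$$\mathrm{Ric}(x,x)=\operatorname{tr}R_{\nabla^M_xx}-\operatorname{tr}(L_xR_x)+\operatorname{tr}(R_x\,\mathrm{ad}_x)=-\operatorname{tr}R_x^2\ge0.$$

Equality holds exactly when $R_x=0$, that is, when $x$ is a parallel field.

Put $\mathfrak s=[\mathfrak g,\mathfrak g]$. The operator $R_x$ is $M$-symmetric exactly when $x\perp\mathfrak s$. Its spectrum is imaginary, so in that case it vanishes. Thus $\mathfrak s^\perp$ consists precisely of the parallel left-invariant fields, and $\mathfrak s$ is tangent to a local Riemannian factor of positive Ricci curvature. By Myers's theorem, $\mathfrak s$ is compact semisimple. A semisimple ideal is a direct summand, and here the complement is abelian, so $\mathfrak g$ is compact.

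Finally, $\mathrm{ad}_x=L_x$ is skew for $x\in\mathfrak s^\perp$. Hence $\mathfrak s^\perp\subseteq\mathfrak k$. □

### 3.3 Which metrics can be reversed

On $\mathfrak{so}(n)$, $\mathfrak u(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$, put

$$M_D(x,y)=\operatorname{Re}\operatorname{tr}(x^*Dy),$$

with $D$ Hermitian over $\mathbb R$, $\mathbb C$ or $\mathbb H$ as appropriate. For $D>0$ this is the metric of a free rigid body with mass matrix $D$. By equation 1, its generator $\Lambda_D$ solves $D\Lambda_D+\Lambda_DD=[D,x^2]$. For diagonal $D$,

$$\Lambda_D(x)_{jl}=\frac{d_j-d_l}{d_j+d_l}\,(x^2)_{jl},\qquad\text{so}\qquad\Lambda_{D^{-1}}=-\Lambda_D.\tag{7}$$

This matrix is traceless, so the same formula serves for $\mathfrak u(n)$ and $\mathfrak{su}(n)$. To second order, group interpolation lies midway between the geodesics of $D$ and $D^{-1}$.

Our main result is the converse. Let $\zeta_D$ be the $M_D$-orthogonal projection of $\mathrm iI$ onto $\mathfrak{su}(n)$, and put $\zeta_D=0$ in the real and quaternionic cases.

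**Theorem 5 (Classification of reversible metrics).** *A metric $M$ is reversible if and only if, up to isomorphism, $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1\oplus\dots\oplus\mathfrak g_r$ as a sum of ideals, with $r\ge0$, and*

$$\boxed{\,M(x)=M_0(x_0)+\sum_{i=1}^rM_{D_i}\big(x_i+\ell_i(x_0)\,\zeta_{D_i}\big),\,}\tag{8}$$

*where:*

1. *$M_0$ is a metric on $\mathfrak g_0$ with $-1\in I(M_0)$, and $\mathfrak g_0$ may be zero;*
2. *for $i\ge1$, $\mathfrak g_i$ is $\mathfrak{so}(n_i)$, $\mathfrak{su}(n_i)$ or $\mathfrak{sp}(n_i)$, and $D_i>0$ has at least three distinct eigenvalues;*
3. *$\ell_i$ is a linear functional vanishing on $[\mathfrak g_0,\mathfrak g_0]$, and is zero in the real and quaternionic cases.*

For semisimple $\mathfrak g$ all the $\ell_i$ vanish, and equation 8 is an orthogonal sum.

The proof is in Appendices A.1–A.5. Its starting point is that, by equation 3, the orbits of $M$ and $N$ in the space of symmetric forms have the same tangent space. This makes $N$ a parallel normal field along the orbit of $M$. An irreducible factor of the orbit on which this field is not radial must come from a symmetric space. Equation 5 identifies the isotropy algebra of that space with an ideal of $\mathfrak g$, and only three families then fit inside the symmetric forms.

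## 4 Related Work

**The strengths zero and one.** The strength $0$ is the classical question of bi-invariant metrics (Milnor, 1976). Žefran et al. (1999) show that no Riemannian metric on $\mathrm{SE}(3)$ has the screw motions as its geodesics. Bucataru et al. (2015) study invariant metrizability of one-parameter subgroups in general. Bokan et al. (2018) study invariant metrics with the same geodesics, which is the strength $1$. We know of no earlier classification at any other strength.

**Naturally reductive metrics.** D'Atri & Ziller (1979) classify the naturally reductive left-invariant metrics on a compact simple group. They are those that agree with an invariant metric $B$ on $\mathfrak a^\perp\times\mathfrak g$, for some subalgebra $\mathfrak a$, and restrict to an invariant metric of $\mathfrak a$. Corollary 6 characterises this class by the existence of a single strength outside $\{-1,0,1\}$.

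**Opposite rigid-body motions.** In three dimensions, free motions with opposite angular velocities are the conjugate Poinsot motions of Jacobi and Darboux (Darboux, 1885). The real case of equation 7 is the $n$-dimensional rigid-body equation of Frahm (1875), and its sign symmetry is immediate. We claim no novelty for these examples, only for the theorem that the list is complete.

**Orbits of higher rank.** Comparing the tangent spaces of two orbits is basic to the theory of polar representations (Dadok & Kac, 1985). The main external result we use is the rank rigidity theorem of Olmos (1994). That theorem may enlarge the acting group. Lemma 10 shows that no enlargement occurs here.

## 5 Consequences

### 5.1 Compact simple groups

**Corollary 6.** *Let $\mathfrak g$ be compact and simple, and let $M$ not be invariant. Exactly one of the following holds.*

1. *$M$ is a D'Atri–Ziller metric, and $S(M)=\{s:B+s(M-B)>0\}$.*
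2. *$M$ is a rigid-body metric whose mass matrix is positive definite with at least three distinct eigenvalues, and $S(M)=\{-1,0,1\}$.*
3. *$S(M)=\{0,1\}$.*

*In particular, the second case never occurs on an exceptional group.*

*Proof.* A companion is a multiple of the Killing form that agrees with $M$ on $\mathfrak m\ne0$. It is therefore unique and positive definite, and it exhibits $M$ as a D'Atri–Ziller metric with $\mathfrak a=\mathfrak k$. Conversely, a D'Atri–Ziller metric has $\mathfrak a\subseteq\mathfrak k$, so its $B$ is a companion.

For $n\ge3$ the map $D\mapsto M_D$ is injective and equivariant, so in the second case $\mathfrak k$ is the centraliser of $D$. Then $\mathfrak m$ contains the elementary rotation $x_{jl}=e_je_l^\top-e_le_j^\top$ whenever $d_j\ne d_l$. The values $M(x_{jl})=d_j+d_l$ on these are not all equal, so there is no companion. Theorems 1 and 5 now give the three cases. □

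On $\mathrm{SO}(3)$ the inertia matrix is $J=(\operatorname{tr}D)I-D$, so $D>0$ is the strict triangle inequality. The reversing metric has $J_1'\propto J_1(J_2+J_3-J_1)$, and cyclically. For example, $J=(3,4,5)$ gives

$$\Lambda_J(\omega)=\big(-\tfrac13\omega_2\omega_3,\ \tfrac12\omega_3\omega_1,\ -\tfrac15\omega_1\omega_2\big),$$

and $J'=(9,8,5)$ gives its negative. No metric gives one half of it.

### 5.2 Rigid motions and nilpotent groups

On a noncompact algebra, Theorems 1 and 4 give $S(M)=I(M)\cup\{1\}$.

**Corollary 7.** *On $\mathrm{SE}(3)$, $S(M)=\{1\}$ unless, after a shift of the body origin,*

$$M(\omega,v)=\lambda\|\omega\|^2+2\kappa\,\omega\cdot v+\beta\|v\|^2\qquad\text{with }\kappa\ne0.$$

*In that case $S(M)=(1-\kappa^2/(\lambda\beta),\infty)$.*

*Proof.* A nonzero translation has a nonzero nilpotent adjoint, so $\mathfrak k\cap\mathbb R^3=0$. Suppose $B$ is a companion. Every invariant form vanishes on $\mathbb R^3\times\mathbb R^3$, and $B$ is positive definite on $\mathfrak m$, so $\mathfrak m\cap\mathbb R^3=0$ too. Hence $\mathfrak k$ is a subalgebra complementary to the translations. A shift of origin makes it the rotation algebra, and Schur's lemma gives the displayed form, with $\kappa$ possibly zero.

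Now $\mathfrak m=\{\lambda\omega+\kappa v=0\}$. The form $M-B$ is rotation invariant and annihilates $\mathfrak m$, so it equals $\nu\|\lambda\omega+\kappa v\|^2$ for some $\nu$. The invariant forms are spanned by $\|\omega\|^2$ and $\omega\cdot v$. Thus a companion exists exactly when $\beta=\nu\kappa^2$ is solvable, that is, when $\kappa\ne0$. Positivity of $M+(s-1)(M-B)$ need only be checked on $\mathfrak k$, where it reads $1+(s-1)\lambda\beta/\kappa^2>0$. □

For these metrics, a shift of origin changes the coupling block by a skew matrix, so its trace is $3\kappa$ in every frame. Consequently $S(M)=\{1\}$ whenever the coupling block is traceless. This covers every block-diagonal metric and every mean-squared loss on the points of a rigid template.

On a two-step nilpotent algebra, let $\pi$ be the orthogonal projection onto $[\mathfrak g,\mathfrak g]^\perp$. Then $B=M(\pi\,\cdot,\pi\,\cdot)$ is a companion and gives $(0,\infty)\subseteq I(M)$. Equality holds because $I(M)$ is an interval that omits $0$.

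### 5.3 Other bases and other metrics

The factorized path on $\mathrm{SE}(3)$ interpolates rotation and translation separately, and has $\Lambda_0=(0,v\times\omega)$. For $M=\mathrm{diag}(J,\beta I)$, equation 2 asks for the generator $(s\Lambda_J(\omega),v\times\omega)$. Some metric has this generator exactly when $s\in S(J)$. Indeed, if $\Lambda_{J'}=s\Lambda_J$, take $\mathrm{diag}(J',\beta I)$. Conversely, the generator maps $\mathfrak{so}(3)$ to itself, so any metric that has it restricts to such a $J'$. The first three rows of Table 1 therefore settle this case.

**Proposition 8 (Invariance costs nothing).** *Let $G$ be compact, or let $G=\mathrm{SE}(3)$. If the curves with $\dot\xi=s\Lambda_M(\xi)$ are the affinely parametrised geodesics of any Riemannian metric on $G$, then $s\in S(M)$.*

The proof is in Appendix A.6.

## 6 Conclusion

Rescaling the geodesic correction is equivalent to changing the loss in only three ways. A companion form gives an interval of strengths, a compact algebra gives the strength $0$, and rigid-body blocks give the strength $-1$. In every other case, a rescaled correction is the geodesic correction of no left-invariant quadratic loss. These results concern the geodesic equation, and hence optimality for nearby endpoints. They make no claim about the accuracy of a trained model.

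## Appendix A: Derivations and proofs

### A.1 Adding a rigid-body block

**Lemma 9.** *Let $M$ have the form of equation 8 with $r=1$ and an arbitrary metric $M_0$. Put $\hat x=x_1+\mathrm i\,\ell(x_0)I$. If either $\Lambda_M$ or $\Lambda_{M_0}$ takes values in $[\mathfrak g,\mathfrak g]$, then*

$$\Lambda_M(x)=\big(\Lambda_{M_0}(x_0),\ \Lambda_D(\hat x)\big).$$

*Proof.* The map $x\mapsto\hat x$ is a homomorphism. By the definition of $\zeta_D$, there is a constant $c$ with

$$M(x)=M_0(x_0)+M_D(\hat x)-c\,\ell(x_0)^2.$$

Since $\ell$ vanishes on commutators, for $y\in[\mathfrak g,\mathfrak g]$ the equation $M(y,z)=M(x,[x,z])$ reads

$$M_0\big(y_0-\Lambda_{M_0}(x_0),z_0\big)+M_D\big(y_1-\Lambda_D(\hat x),\hat z\big)=0.$$

Here $\Lambda_D(\hat x)\in\mathfrak g_1$ by equation 7. Taking $z\in\mathfrak g_1$ and then $z\in\mathfrak g_0$ shows that the equation holds for all $z$ exactly when $y$ has the stated value. Apply this with $y=\Lambda_M(x)$ under the first hypothesis, and with $y$ equal to the stated value under the second. □

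Suppose $\Lambda_{N_0}=-\Lambda_{M_0}$. By Theorem 4, both generators take values in $[\mathfrak g_0,\mathfrak g_0]$. Lemma 9 and equation 7 then show that

$$N_0(x_0)+M_{D^{-1}}\big(x_1+\ell(x_0)\zeta_{D^{-1}}\big)$$

reverses $M$. Starting from Theorem 1 and adding blocks one at a time proves the "if" part of Theorem 5.

### A.2 The orbit of the metric

For the converse, let $M$ be reversible and choose $N$ as in Lemma 2. For any real $a$, write $\mathfrak m_{\ne a}=\bigoplus_{b\ne a}\mathfrak m_b$. By equation 5, this space is preserved by $\mathfrak k+\mathfrak m_a$, so the subalgebra it generates is an ideal.

By Theorem 4, the group $\Gamma$ of inner automorphisms is compact, connected and semisimple. Give $S^2\mathfrak g^*$ a $\Gamma$-invariant inner product. Let $M^\circ,N^\circ$ be the components of $M,N$ orthogonal to the invariant forms, and let $V$ be the span of $\Gamma M^\circ$. Equation 3 gives $\mathfrak g\cdot N\subseteq V$, so $N^\circ\in V$. The orbit $\Gamma M^\circ$ has barycentre zero. It is therefore *full*: it lies in no proper affine subspace of $V$.

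**Factors.** Suppose the orbit is locally a product in an orthogonal splitting $V=V'\oplus V''$. It lies in a sphere, so $\|p'\|$ is locally constant at its points $p'+p''$, and $p'$ is a normal vector. Hence $\langle z\cdot p'',p'\rangle=0$ for all $z\in\mathfrak g$. By analyticity the points $p'$ and $p''$ span $V'$ and $V''$, so the splitting is $\Gamma$-invariant. The orbit is then open and closed in the product of its two projections, and so equals it.

Repeating this, we write the orbit as a product of full orbits $O_i\subset V_i$, none of which is locally a product. Each has dimension at least two, because $\Gamma$ is compact semisimple. Let $v,w$ be the components of $M^\circ,N^\circ$ in one factor. Equation 3 becomes

$$z\cdot w=-(Az)\cdot v.\tag{9}$$

Call the factor *scalar* if $w=-av$ for some $a$, and *of higher rank* otherwise. In a scalar factor, $\mathfrak m_{\ne a}$ annihilates $v$. The ideal it generates therefore acts trivially on that factor.

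**If every factor is scalar.** Let $z=[x,y]$ with $x\in\mathfrak m_a$, $y\in\mathfrak m_b$ and $a\ne b$. Consider a factor with $w=-cv$. If $c\notin\{a,b\}$, then $x$ and $y$ annihilate $v$, and so does $z$. If $c\in\{a,b\}$, then $z\in\mathfrak m_{\ne c}$ by equation 5, and again $z\cdot v=0$. Thus $z\in\mathfrak k\cap\mathfrak m=0$. Lemma 3 gives $-1\in I(M)$, which is Theorem 5 with $r=0$.

### A.3 A factor of higher rank

We use the following result (Olmos, 1994; see also Olmos & Riaño-Riaño, 2013, Theorem 2.2).

> **Rank rigidity.** Let $O$ be a full orbit, of dimension at least two, of a compact connected group of Euclidean isometries. Suppose that $O$ is not locally an extrinsic product, and that it locally has two linearly independent normal fields parallel for the normal connection. Then $O$ is an orbit of the isotropy representation of an irreducible symmetric space.

Explicitly, there is a noncompact simple real Lie algebra with Cartan decomposition $\mathfrak l=\mathfrak h\oplus\mathfrak p$. The Euclidean space, centred at the barycentre of $O$, is $\mathfrak p$ with a multiple of the Killing form. The set $O$ is an orbit of the connected group $H$ with algebra $\mathfrak h$, which acts faithfully and irreducibly on $\mathfrak p$.

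For $f\in\mathfrak p$, the operator $\mathrm{ad}_f$ is symmetric in the Cartan inner product. So the normal space to $Hf$ at $f$ is the centraliser of $f$ in $\mathfrak p$. Likewise, the orthogonal complement in $\mathfrak h$ of the stabiliser $\mathfrak h_f$ is $\mathfrak n_f=[f,\mathfrak p]$.

If $f\ne0$, then $\mathfrak n_f$ generates $\mathfrak h$. Indeed, it generates an ideal whose orthogonal complement is an ideal annihilating $f$. That complement annihilates the span of $Hf$, which is $\mathfrak p$.

**Lemma 10.** *Let $\rho$ be the representation of $\mathfrak g$ on a factor of higher rank. The factor can be identified with $\mathfrak p$ as above, so that:*

1. *$[v,w]=0$, and every $z$ that annihilates $v$ annihilates $w$;*
2. *$\rho(\mathfrak m)=\mathfrak n_v$ and $\rho(\mathfrak m_a)=\{X\in\mathfrak n_v:X(w+av)=0\}$;*
3. *$\rho(\mathfrak m_{\ne a})$ generates $\mathfrak h$ for every real $a$, and $\rho(\mathfrak g)=\mathfrak h$.*

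*Proof.* **The parallel field.** By equation 9, $T=\mathfrak g\cdot v$ equals $\mathfrak g\cdot w$. In particular $w\perp T$. An element annihilating $v$ preserves $T^\perp$, so it maps $w$ into $T\cap T^\perp=0$. Thus $\gamma v\mapsto\gamma w$ locally defines a normal field. Its derivative is tangential, so it is parallel. The position vector is a second parallel normal field, independent of the first. Rank rigidity applies, and statement 1 follows.

The shape operator of $w$ sends $z\cdot v$ to $(Az)\cdot v$. Its eigenspaces are therefore $T_a=\mathfrak m_a\cdot v$, and they are mutually orthogonal. Put $f_a=w+av$, which is nonzero for every real $a$. For $y\in\mathfrak m_b$,

$$y\cdot f_a=(a-b)\,y\cdot v.\tag{10}$$

Hence the tangent space of $\Gamma f_a$ at $f_a$ is $\bigoplus_{b\ne a}T_b$.

**The two groups have the same orbit through $f_a$.** Since $[v,w]=0$, we have $[\mathfrak n_v,w]=[v,[\mathfrak p,w]]\subseteq T$. So if a path $h(t)$ in $H$ has body velocity in $\mathfrak n_v$, then $h(t)w$ is parallel along $h(t)v$. Such piecewise smooth paths lift every path in the orbit. They also reach every element of $H$, because $\mathfrak n_v$ generates $\mathfrak h$.

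It follows that $H(v,w)$ is the set of all parallel translates of $(v,w)$. The same is true of $\Gamma(v,w)$, so

$$H(v,w)=\Gamma(v,w),\qquad Hf_a=\Gamma f_a.$$

**The two actions agree on $\mathfrak m$.** Fix $x\in\mathfrak m_a$, and let $X\in\mathfrak n_v$ be the element with $Xv=x\cdot v$. The equality of orbits and statement 1 give $Xw=x\cdot w$. In particular $Xf_a=0$. We claim that, for $b\ne a$, both $x$ and $X$ map $T_b$ into $T_b^\perp$.

For $x$, take $y\in\mathfrak m_b$. Equations 10 and 5 give

$$(a-b)\,x\cdot(y\cdot v)=x\cdot(y\cdot f_a)=[x,y]\cdot f_a\in\bigoplus_{c\ne a,b}T_c.$$

For $X$, decompose it into joint eigenvectors of $\mathrm{ad}_v$ and $\mathrm{ad}_w$. On each of them $\mathrm{ad}_v\ne0$ and $\mathrm{ad}_{f_a}=0$, so $\mathrm{ad}_{f_b}\ne0$. Hence $X\in\mathfrak n_{f_b}$. The space $T_b$ is normal to $Hf_b$, so it commutes with $f_b$, and $[T_b,T_b]\subseteq\mathfrak h_{f_b}$. Thus $X\perp[T_b,T_b]$, and invariance of the Killing form gives $XT_b\perp T_b$.

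Now let $Y=\rho(x)-X$. Its flow preserves the orbits of $v$ and of $f_a$, and fixes $v$ and $w$. It therefore commutes with the shape operator of $w$, and preserves every $T_b$. By the claim, $YT_b=0$ for $b\ne a$. So the flow acts on the connected manifold $Hf_a$ by isometries that fix a point and its whole tangent space. It fixes $Hf_a$ pointwise. This orbit spans $\mathfrak p$, so $Y=0$.

**Conclusion.** We have shown $\rho(\mathfrak m)\subseteq\mathfrak n_v$, and equality holds because $\mathfrak m\cdot v=T$. Equation 10 gives the rest of statement 2. We have also shown $\rho(\mathfrak m_{\ne b})\subseteq\mathfrak n_{f_b}$ for every $b$. Equality again holds by comparing tangent spaces, so $\rho(\mathfrak m_{\ne b})$ generates $\mathfrak h$.

Hence $\mathfrak h$ is an ideal of the compact semisimple algebra $\rho(\mathfrak g)$. A nonzero complementary ideal would commute with the irreducible action of $\mathfrak h$, and would be $\mathfrak{sp}(1)$ by Schur's lemma. The symmetric space, whose holonomy algebra is $\mathfrak h$, would then be hyperkähler and so Ricci-flat. Its Ricci curvature is negative, so $\rho(\mathfrak g)=\mathfrak h$. □

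### A.4 Splitting off the factor

Fix a factor $V_1$ of higher rank, with data $\rho,v,w$. Write $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1$ as a sum of ideals with $\mathfrak g_0=\ker\rho$, and identify $\mathfrak g_1$ with $\mathfrak h$. Since $\mathfrak g_1$ is semisimple, any ideal that $\rho$ maps onto $\mathfrak h$ contains $\mathfrak g_1$.

The ideal $\mathfrak g_1$ acts trivially on every other factor $V_2$, with data $\rho_2,v_2,w_2$. There are two cases.

- Suppose $w_2=-av_2$. The ideal generated by $\mathfrak m_{\ne a}$ acts trivially on $V_2$, and it maps onto $\mathfrak h$ by Lemma 10.
- Suppose $V_2$ has higher rank, and put $\mathfrak m'=\{x\in\mathfrak m:x\cdot v_2=0\}$. The orbit is a product, so $\mathfrak m'\cdot v=\mathfrak m\cdot v$. Statement 2 of Lemma 10, applied to each factor, gives $\rho(\mathfrak m')=\mathfrak n_v$ and $\rho_2(\mathfrak m')=0$. So $\ker\rho_2$ maps onto $\mathfrak h$.

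Consequently $M-v$ and $N-w$ are $\mathfrak g_1$-invariant. Each is the sum of a form on $\mathfrak g_0$ and an invariant form on $\mathfrak g_1$. Moreover, $V_1$ is annihilated by $\mathfrak g_0$ and has no $\mathfrak g_1$-invariants, so

$$V_1\subseteq S^2\mathfrak g_1^*\ \oplus\ \big(\mathfrak g_1^*\otimes(\mathfrak g_0/[\mathfrak g_0,\mathfrak g_0])^*\big).\tag{11}$$

In particular $\mathfrak g_1\perp[\mathfrak g_0,\mathfrak g_0]$ in both metrics. By Theorem 4, $\mathfrak m\subseteq[\mathfrak g_0,\mathfrak g_0]\oplus\mathfrak g_1$. Projecting $\mathfrak m_a$ to $\mathfrak g_1$ therefore gives

$$N(X,z)=aM(X,z)\qquad\text{for }X\in\rho(\mathfrak m_a),\ z\in\mathfrak g_1.\tag{12}$$

Both sides vanish when $z\in\mathfrak h_v$, since then $z\in\mathfrak k$. So $\mathfrak h_v$ and the spaces $\rho(\mathfrak m_a)$ are mutually orthogonal in both metrics. At least two of the $\rho(\mathfrak m_a)$ are nonzero, by statement 3 of Lemma 10.

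### A.5 Identifying the block

**The module.** The projection of $V_1$ to $S^2\mathfrak g_1^*$ is nonzero. Otherwise equation 11 would make $V_1$ an adjoint module, and $\mathfrak g_1$ would be simple. Then $M$ and $N$ would restrict to proportional forms on $\mathfrak g_1$, contradicting equation 12.

So $\mathfrak p$ occurs in $S^2\mathfrak h$. The real rank of $\mathfrak l$ is at least two, because $v$ and $w$ commute and are independent.

Suppose first that $\mathfrak h$ is not simple. A faithful irreducible submodule of $S^2\mathfrak h$ must be $\mathfrak h'\otimes\mathfrak h''$, where $\mathfrak h=\mathfrak h'\oplus\mathfrak h''$ has two simple summands. The Iwasawa decomposition gives $\dim\mathfrak p\le2\dim\mathfrak h$. This forces both summands to have dimension three, so $\mathfrak l=\mathfrak{sl}(4,\mathbb R)$.

Now suppose that $\mathfrak h$ is simple. The table lists every case of real rank at least two in Cartan's classification (Helgason, 1978, Chapter X). Its last column uses the standard decompositions of $S^2\mathfrak h$ (Onishchik & Vinberg, 1990, Table 5).

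| $\mathfrak h$ | $\mathfrak p$ | multiplicity in $S^2\mathfrak h$ |
|---|---|---|
| any, of rank at least two | adjoint | one for $\mathfrak{su}(n)$, otherwise zero |
| $\mathfrak{so}(n)$, $n=3$ or $n\ge5$ | traceless real symmetric | one |
| $\mathfrak{sp}(n)$, $n\ge3$ | traceless quaternionic Hermitian | one |
| $\mathfrak{sp}(4)$ | dimension 42 | zero: $S^2\mathfrak h=1+27+308+330$ |
| $\mathfrak f_4$ | dimension 26 | zero: $S^2\mathfrak h=1+324+1053$ |
| $\mathfrak{su}(8)$, $\mathfrak{so}(16)$ | dimensions 70, 128 | zero: the centre of the simply connected group acts nontrivially |

In every surviving case, $\mathfrak l=\mathfrak{sl}(n,\mathbb F)$ with $n\ge3$ and $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. The module $\mathfrak p$ consists of the traceless Hermitian matrices, and its unique copy in $S^2\mathfrak g_1^*$ is given by $D\mapsto M_D$.

By Schur's lemma, the second component in equation 11 vanishes unless $\mathbb F=\mathbb C$. In that case it is $2\ell(x_0)M_D(x_1,\mathrm iI)$ for a fixed functional $\ell$. Absorbing the invariant parts, we obtain

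$$M(x)=M'(x_0)+M_D(\hat x),\qquad N(x)=N'(x_0)+M_E(\hat x),\tag{13}$$

for Hermitian matrices $D,E$ and symmetric forms $M',N'$. The one exception is $\mathfrak{so}(4)$, where each metric may also contain a multiple of the Pfaffian.

**The eigenvalues.** By Lemma 10, $D$ and $E$ commute. Diagonalise them together, with entries $d_j$ and $\varepsilon_j$, and put $p_j=(d_j,\varepsilon_j)\in\mathbb R^2$. These points are not collinear, since $v$ and $w$ are independent. Lemma 10 also locates each elementary rotation $x_{jl}$. If $d_j=d_l$, then $x_{jl}\in\mathfrak h_v$ and $p_j=p_l$. Otherwise

$$x_{jl}\in\rho(\mathfrak m_a),\qquad a=-\frac{\varepsilon_j-\varepsilon_l}{d_j-d_l}.\tag{14}$$

This excludes a Pfaffian term. Such a term would make the rotations in complementary planes, such as $x_{12}$ and $x_{34}$, non-orthogonal in $M$ or $N$. They cannot both lie in $\mathfrak h_v$, because the four points would then be collinear. So they lie in the same $\rho(\mathfrak m_a)$, and the corresponding chords are parallel. If this held for all three pairings, the points would form a nondegenerate parallelogram with parallel diagonals, which is impossible.

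Equation 12, evaluated on $x_{jl}$, now gives $a=(\varepsilon_j+\varepsilon_l)/(d_j+d_l)$. Comparing with equation 14 yields $d_j\varepsilon_j=d_l\varepsilon_l$. Hence $DE=\sigma I$ for a real number $\sigma$.

Positivity of the metrics gives $d_j+d_l>0$ and $\varepsilon_j+\varepsilon_l>0$ for all $j\ne l$. So at most one $d_j$ and at most one $\varepsilon_j$ is nonpositive. As $n\ge3$, some index has both entries positive, and $\sigma>0$. Then

$$0<\varepsilon_j+\varepsilon_l=\sigma\,\frac{d_j+d_l}{d_jd_l}$$

shows that all the $d_j$ have one sign. Thus $D>0$ and $E=\sigma D^{-1}$. Since the $p_j$ are not collinear, $D$ has at least three distinct eigenvalues.

**The induction.** Completing the square in equation 13 puts $M$ and $N$ in the form of Lemma 9, with metrics $M_0$ and $N_0$ on $\mathfrak g_0$. By Theorem 4, that lemma applies to both, so $\Lambda_{N_0}=-\Lambda_{M_0}$. By induction on dimension, $M_0$ has the form of equation 8. The functional $\ell$ vanishes on its rigid-body blocks, because they are semisimple. Hence $M$ has the form of equation 8, and Theorem 5 is proved. □

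### A.6 Proof of Proposition 8

The curves with $\dot\xi=s\Lambda_M(\xi)$ are the geodesics of a left-invariant torsion-free connection. By hypothesis, this is the Levi-Civita connection of some metric, and hence of every left translate of that metric. If $G$ is compact, averaging the translates gives a left-invariant metric with the same connection.

For $\mathrm{SE}(3)$, pass to the universal cover $\mathrm{SU}(2)\ltimes\mathbb R^3$. The connection is complete because $M(\xi)$ is conserved. The de Rham decomposition is therefore $\mathbb R^d\times X$, where $X$ has no flat factor. A connected group of affine transformations acts factorwise, affinely on $\mathbb R^d$ and isometrically on $X$ (Kobayashi & Nomizu, 1963, Chapter VI, §3).

The action on $\mathbb R^d$ is transitive, and $\mathrm{SU}(2)$ has a fixed point, so $d\le3$. Consider the linear part of this action. If $\mathfrak{so}(3)$ acts trivially, then so does the ideal it generates, which is $\mathfrak{se}(3)$. Otherwise $d=3$ and $\mathfrak{so}(3)$ acts irreducibly. The translations act by commuting nilpotent operators, so their common kernel is a nonzero submodule, and they act trivially.

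In both cases the linear parts form a compact group. Averaging the flat metric over that group gives a left-invariant metric with the same connection. □
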